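# General *M*-Estimation with Nearly as Many Parameters as Observations

Claude

*Autonomous unpublished manuscript*

A bias-corrected general *M*-estimator is constructed for $n$ independent and identically distributed observations and $p$ parameters. The score may be discontinuous, and no convexity, entropy or sparsity condition is imposed. We assume that the score has bounded variance in every direction, that its expectation has an expansion of order $s>1$ with a well-conditioned positive linear term, and that a suitable region containing the parameter is known. Under further continuity and nondegeneracy conditions and a Lindeberg-type condition, every linear contrast is asymptotically normal about its true value, with the classical sandwich variance, when $p=o(n^{1-1/s})$. No estimator achieves this throughout the class for larger $p$, even if the loss is convex. For nondegenerate quantile regression with a bounded parameter set, sub-Gaussian regressors and uniformly analytic conditional distribution functions, $p\log^4 n=o(n)$ suffices.

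*AMS subject classification:* 62F12; 62C20; 62J05.

*Key words and phrases:* General *M*-estimation, increasing dimension, bias correction, minimax rate, quantile regression.

## 1. INTRODUCTION

Since Huber (1973), a central question about *M*-estimators has been how fast the number $p$ of parameters may grow with the sample size $n$ before the normal approximation is lost. Answers for various models were given by Yohai and Maronna (1979), Portnoy (1985, 1988), Mammen (1989) and He and Shao (2000). For regression, the last paper requires $p^2\log p=o(n)$ if the score is smooth and $p^3\log^2p=o(n)$ if it has jumps. Smoothing a nondifferentiable loss extends the latter range to about $n^{3/8}$; see He, Pan, Tan and Zhou (2023) and Chen, Fu, Tu and Zhang (2026). Much larger $p$ can be handled in correctly specified linear models under special conditions on the loss or the design, as in Lei, Bickel and El Karoui (2018) and Bellec, Shen and Zhang (2022).

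Without such structure the bias of an *M*-estimator can be of order $p/n$, which matters as soon as $p$ reaches $n^{1/2}$. Removing its leading term allows $p$ up to about $n^{2/3}$. This was shown by Chang, Kuchibhotla and Rinaldo (2023) for least squares and by Lin, Su, Mou, Ding and Wainwright (2024) for smooth estimating equations. Our purpose is to find how far any correction can go. We work with the general losses of Bai and Wu (1997), which need have no regression form, and for which an expansion is required only of the *expected* score.

Let $y,y_1,\dots,y_n$ be independent and identically distributed. Let $\rho(y,\beta)$, $\beta\in R^p$, be a loss with gradient or subgradient $\psi(y,\beta)$. The true parameter $\beta_0$ is a zero of $\Psi(\beta)=\mathrm E\psi(y,\beta)$. Bai and Wu start from the expansion

$$\Psi(\beta_0+u)=Gu+o(|u|).\tag{1.1}$$

For fixed $p$, and for losses which are convex or differences of convex functions, they show under regularity conditions that a local minimizer $\hat\beta$ of $\sum\rho(y_i,\beta)$ satisfies

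$$\frac{\sqrt n\,a'(\hat\beta-\beta_0)}{\{a'G^{-1}Q(G^{-1})'a\}^{1/2}}\xrightarrow{\mathscr D}N(0,1),\qquad Q=\operatorname{Cov}\psi(y,\beta_0).\tag{1.2}$$

We suppose that (1.1) can be continued up to a remainder $O(|u|^s)$. Under the assumptions of Section 2, we prove that the minimax rate for a unit contrast $a'\beta_0$ is

$$n^{-1/2}+(p/n)^{s/2},\qquad p\le n,\tag{1.3}$$

and that (1.2) is attainable throughout the class of models if and only if $p=o(n^{1-1/s})$. No logarithmic factor is lost, and one estimator serves for all $a$. If the expansion holds to all orders, with constants of Gevrey type, $p$ may be as large as $n$ divided by a power of $\log n$. The estimator uses only values of $\psi$, which need not even be a gradient. The results concern a corrected estimator rather than the minimizer itself. They do not cover the dependent or non-identically distributed observations allowed by Bai and Wu.

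The rate (1.3) is familiar from the estimation of a *known* smooth function of a high-dimensional parameter; see Nemirovski (2000) and Koltchinskii and Zhilova (2021). Our lower bound adapts the constructions of that literature. Koltchinskii and Li (2023) reach this rate by inserting independent estimators in a Taylor formula, and we borrow that device. They start, however, from estimators whose contrasts are already root-$n$ consistent, and producing such an estimator is the problem here. Chang and Kuchibhotla (2026) treat smooth functions of a mean and reach nearly linear dimension for least squares. Related corrections based on independent observations occur in Robins, Li, Tchetgen and van der Vaart (2008) and, indexed by trees for differentiable moment functions, in Bonhomme, Jochmans, Newey and Weidner (2026).

In our problem the function to be inverted is unknown, and its sample version may be discontinuous. We expand its zero by the classical tree formula for the reversion of a power series (see Wright (1989)). Each vertex of a tree is then estimated from its own block of data by a difference formula of high order, of the kind used in stochastic approximation by Fabian (1967). The main step is to show that the errors in a fixed direction can be summed over all trees without a factor $\sqrt p$.

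Section 2 contains the assumptions, the estimator and its asymptotic theory. Lower bounds are proved in Section 3, and Section 4 gives applications.

## 2. ASYMPTOTICS FOR THE CORRECTED ESTIMATOR

Throughout, $\psi$ is jointly measurable and the model may change with $n$. We write $|\cdot|$ for the Euclidean norm. For a $j$-linear map $A$, $\|A\|$ is the supremum of $|A[u_1,\dots,u_j]|$ over unit vectors, and $A[u^j]=A[u,\dots,u]$. For a random vector $U$, put

$$\|U\|_2=(\mathrm E|U|^2)^{1/2},\qquad \|U\|_*=\sup_{|a|=1}\{\mathrm E(a'U)^2\}^{1/2}.$$

The constants $s>1$, $0<\lambda\le1$, $K\ge1$ and $L\ge1$ are known and, unless otherwise stated, do not depend on $n$. Put $k=\lceil s\rceil-1$ and $z=1+\lambda/4$. Four conditions will be used.

(A1) For $|u|\le1/L$,

$$\Psi(\beta_0+u)=P(u)+\eta(u),\qquad P(u)=Gu+\sum_{j=2}^kG_j[u^j],\qquad |\eta(u)|\le L^{s-1}|u|^s,$$

where $\|I-G\|\le1-\lambda$ and the $G_j$ are symmetric $j$-linear maps with $\|G_j\|\le L^{j-1}$.

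*Remark.* The condition on $G$ is a normalization. If $a'Ga\ge a_1>0$ for all unit $a$ and $\|G\|\le a_2$, then multiplying $\psi$ by $a_1/a_2^2$ gives $\|I-G\|^2\le1-a_1^2/a_2^2$. This changes neither $\beta_0$ nor the variance in (1.2). The maps $G$ and $G_j$ are unknown.

(A2) $\operatorname{Var}(a'\psi(y,\beta))\le K^2$ for $|a|=1$ and $|\beta-\beta_0|\le1/L$.

(A3) A closed convex set $\Omega$ containing $\beta_0$ is known. For $\beta\in\Omega$ the variance bound of (A2) holds, $|\Psi(\beta)|\le K$, and

$$(\beta-\beta_0)'\Psi(\beta)\ge\lambda|\beta-\beta_0|^2.$$

*Remark.* This condition serves only to provide a pilot estimator. By (A1), $u'\Psi(\beta_0+u)\ge\lambda|u|^2/2$ for $|u|\le t_0$, where $t_0>0$ depends on $\lambda,L,s$. Thus (A3) holds, with other constants, for any sufficiently small closed convex $\Omega$ containing $\beta_0$. If the loss is convex, then $\Psi$ is monotone, so $u'\Psi(\beta_0+u)\ge\lambda t_0|u|/2$ for $|u|\ge t_0$. The last inequality of (A3) then holds, with a smaller $\lambda$, on any such $\Omega$ of bounded diameter.

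(A4) The eigenvalues of $Q$ are bounded away from zero. The variables $(a'\psi(y,\beta_0))^2$ are uniformly integrable over $n$ and unit $a$. Whenever $t_n\to0$,

$$\sup_{|a|=1,\ |u|\le t_n}\operatorname{Var}\big(a'\{\psi(y,\beta_0+u)-\psi(y,\beta_0)\}\big)\to0.$$

We now define the estimator. It depends on positive integers $m,J$ and positive numbers $r,\varepsilon$, to be chosen later. The first $m$ observations form the pilot sample, the next $m$ the auxiliary sample, and the last $n-2m$ the main block $M$. For a block $B$ of observations, $\Psi_B(\beta)$ is the average of $\psi(y_i,\beta)$ over $B$.

*The pilot.* Fix $b_0\in\Omega$ and let $\Pi$ be the projection on $\Omega$. Take $b=b_m$ from the recursion of Robbins and Monro (1951),

$$b_i=\Pi\{b_{i-1}-(\lambda i)^{-1}\psi(y_i,b_{i-1})\}.\tag{2.1}$$

*The differences.* For $l=1,\dots,2k$, let

$$\theta_l=\frac{(2l-1)\pi}{2k},\qquad t_l=\sin\theta_l,\qquad c_l=\frac{(-1)^{l-1}}{4k\sin^2(\theta_l/2)}.$$

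The interpolation formula of M. Riesz (Zygmund (1959), Chapter X) states that $S'(0)=\sum c_lS(\theta_l)$ for every trigonometric polynomial $S$ of degree at most $k$, and that $\sum|c_l|=k$. Hence $g'(0)=\sum c_lg(t_l)$ for every algebraic polynomial $g$ of degree at most $k$.

For $g:R^p\to R^p$ and $h>0$, put $D_0^hg=g(b)$. For $1\le j\le k$, put

$$D_j^hg[v_1,\dots,v_j]=\frac{j^j|v_1|\cdots|v_j|}{j!\,h^j}\sum_{l_1,\dots,l_j}c_{l_1}\cdots c_{l_j}\,g\Big(b+\frac hj\sum_{i=1}^jt_{l_i}\frac{v_i}{|v_i|}\Big),\tag{2.2}$$

with the value zero if some $v_i=0$. These operators have two properties.

(D1) If $g(b+u)=\sum_{i=0}^kA_i[u^i]$ with symmetric multilinear $A_i$, then $D_j^hg=A_j$. This follows by applying the formula for $g'(0)$ in each of the $j$ variables.

(D2) The vector $D_j^hg[v_1,\dots,v_j]$ is a linear combination of values of $g$ within distance $h$ of $b$. Since $j^j/j!\le3^j$, the absolute values of the coefficients sum to at most $(3k/h)^j\prod|v_i|$.

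*The trees.* A tree will mean a finite rooted tree in which every vertex has at most $k$ children, given in a definite order. Let $|\tau|$ be the number of vertices of $\tau$. A tree is a *path* if no vertex has two or more children. Put

$$R_d=6r\sqrt d,\qquad h_d=3kR_d/\varepsilon.$$

Let $|\tau|=d\le J$. Give the main block to the leftmost leaf. Give the other vertices disjoint blocks of $\lfloor m/d\rfloor$ auxiliary observations, by any fixed rule. Different trees use the same data. Working from the leaves to the root, a vertex with block $B$ whose $j\ge0$ children have values $V_1,\dots,V_j$ receives the value

$$1_{\{j=1\}}V_1-D_j^{h_d}\Psi_B[V_1,\dots,V_j].\tag{2.3}$$

In particular, a leaf receives $-\Psi_B(b)$. With $V_\tau$ the value of the root, the corrected estimator is

$$\hat\beta=b+\sum_{|\tau|\le J}V_\tau.\tag{2.4}$$

Our basic result is an inequality for finite samples.

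**THEOREM 2.1.** *Assume* (A1) *and* (A2). *Let* $0<\varepsilon\le\lambda^2/400$ *and*

$$J\le m\le n/3,\qquad r\ge K\sqrt{p/m},\qquad L^{s-1}(2h_J)^s\le r.\tag{2.5}$$

*Let $b$ be any function of the pilot sample, and put $Z=\Psi_M(b)-\Psi(b)$. Conditionally on the pilot sample, on the event* $|b-\beta_0|\le r$,

$$\|\hat\beta-\beta_0+G^{-1}Z\|_*\le C\Big\{\frac{\varepsilon K}{\sqrt m}+rz^{-J}+L^{s-1}\Big(\frac{Ck\sqrt s\,r}{\varepsilon}\Big)^s\Big\},\tag{2.6}$$

*where $C$ depends on $\lambda$ only.*

The proof rests on two lemmas. The first explains why the vertices of a tree receive disjoint blocks.

**LEMMA 2.1.** *If $U_1,\dots,U_j$ are independent and $A$ is a nonrandom $j$-linear map, then for each $i$,*

$$\|A[U_1,\dots,U_j]\|_*\le\|A\|\,\|U_i\|_*\prod_{l\ne i}\|U_l\|_2.$$

*Proof.* For unit $a$, we have $a'A[U_1,\dots,U_j]=g'U_i$, where $g$ is independent of $U_i$ and $|g|\le\|A\|\prod_{l\ne i}|U_l|$. Take the expectation of the square, first over $U_i$ and then over the other vectors. ∎

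For the second lemma, regard $b$ as fixed and put $\Delta=\beta_0-b$. Define symmetric multilinear maps $T_j$ by

$$T(u)=u-P(u-\Delta)=\sum_{j=0}^kT_j[u^j].$$

Define weights by $w_0=1$, $w_1=1-\lambda/2$ and $w_j=2\varepsilon^{j-1}$ for $j\ge2$. If the children of the root of $\tau$ carry the subtrees $\tau_1,\dots,\tau_j$, put recursively

$$v_\tau=T_j[v_{\tau_1},\dots,v_{\tau_j}],\qquad w(\tau)=w_j\,w(\tau_1)\cdots w(\tau_j).$$

For a single vertex this means $v_\tau=T_0$ and $w(\tau)=1$.

**LEMMA 2.2.** *Under the conditions of Theorem* 2.1, *with $|\Delta|\le r$, the following hold.*

(a) $|T_0|\le3r$, $\|T_1-(I-G)\|\le\varepsilon$, *and*

$$\|T_j\|R_d^{j-1}+\varepsilon^j\le w_j\qquad(1\le j\le k,\ d\le J).\tag{2.7}$$

(b) *The sum of $w(\tau)z^{|\tau|}$ over all trees is at most $10/\lambda$. The sum over trees other than paths is at most $4000\varepsilon/\lambda^3$.*

(c) $|v_\tau|\le6r\,w(\tau)$ *for all trees, and* $\sum_\tau v_\tau=\Delta$.

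*Proof.* Since $r<2h_J$, the last condition in (2.5) gives $2Lh_J\le1$. Therefore

$$12Lr\le2LR_d\le\varepsilon\qquad(d\le J).$$

Expand $P(u-\Delta)$ in powers of $u$, and use $\|G\|\le2$ and $\sum_{i\ge j}\binom ijx^{i-j}=(1-x)^{-j-1}$. This gives

$$|T_0|\le2r+\frac{Lr^2}{1-Lr}\le3r,\qquad \|T_1-(I-G)\|\le(1-Lr)^{-2}-1\le3Lr\le\varepsilon,$$

and, for $j\ge2$,

$$\|T_j\|\le L^{j-1}(1-Lr)^{-j-1}\le(2L)^{j-1}.$$

These bounds imply (2.7), and (a) is proved.

Let $X_i$ be the sum of $w(\tau)z^{|\tau|}$ over trees with at most $i$ generations. Then $X_0=0$ and $X_{i+1}=z\sum_{j=0}^kw_jX_i^j$. Put $X=10/\lambda$. We have

$$\sum_{j\ge2}w_jX^j\le\frac{2\varepsilon X^2}{1-\varepsilon X}\le1,\qquad zw_1\le1-\lambda/4.$$

So $X_i\le X$ implies $X_{i+1}\le2z+(1-\lambda/4)X\le X$, which proves the first part of (b). The weight of a tree other than a path is a constant times a positive integer power of $\varepsilon$. The second part follows by comparison with the case $\varepsilon=\lambda^2/400$.

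The bound in (c) follows by induction from $|T_0|\le R_1$ and (2.7) with $d=1$. By (b), the series converges absolutely. By multilinearity, the sum of $v_\tau$ over trees with at most $i$ generations is the $i$th iterate of $T$ at $0$. For $|u-\Delta|\le r$,

$$|T(u)-\Delta|=|(u-\Delta)-P(u-\Delta)|\le(1-\lambda+2Lr)|u-\Delta|\le w_1|u-\Delta|.$$

Hence the iterates converge to $\Delta$. ∎

*Proof of Theorem* 2.1. All expectations are conditional on the pilot sample. Fix a tree $\tau$ with $d\le J$ vertices, and write $R=R_d$, $h=h_d$ and

$$\omega_d=L^{s-1}(2h_d)^s\le r,\qquad \zeta_d=K\sqrt{2d/m}+\omega_d.$$

Every block $B$ used for $\tau$ has at least $m/(2d)$ observations. If $|\beta-b|\le h$, then $|\beta-\beta_0|\le2h\le1/L$. By (A1) and (A2), the function $e_B(\beta)=\Psi_B(\beta)-P(\beta-\beta_0)$ then satisfies

$$\|e_B(\beta)\|_*\le\zeta_d,\qquad \|e_B(\beta)\|_2\le K\sqrt{2dp/m}+\omega_d\le R/2.\tag{2.8}$$

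Consider a vertex with block $B$ and with children's values $V_1,\dots,V_j$. By (D1), its value (2.3) equals

$$T_j[V_1,\dots,V_j]+W,\qquad W=-D_j^he_B[V_1,\dots,V_j].$$

The block $B$ and the vectors $V_1,\dots,V_j$ are mutually independent. Given these vectors, the points at which $e_B$ is evaluated are fixed. We may therefore apply (D2), (2.8) and Minkowski's inequality conditionally, and then integrate. As $3k/h=\varepsilon/R$, we obtain

$$\|W\|_*\le\zeta_d\prod_{i=1}^j\frac{\varepsilon\|V_i\|_2}{R},\qquad \|W\|_2\le\frac R2\prod_{i=1}^j\frac{\varepsilon\|V_i\|_2}{R}.\tag{2.9}$$

Let $\sigma$ be a subtree of $\tau$ consisting of a vertex and all its descendants, and let $U_\sigma$ be the value of that vertex. We claim that

$$\|U_\sigma\|_2\le R\,w(\sigma),\qquad \|U_\sigma-v_\sigma\|_*\le|\sigma|\,\zeta_d\,w(\sigma).\tag{2.10}$$

For a leaf this follows from (2.8) and $|T_0|\le R/2$. Suppose it holds for the subtrees $\sigma_1,\dots,\sigma_j$ at the children of the root of $\sigma$. By independence, (2.9) and (2.7),

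$$\|U_\sigma\|_2\le(\|T_j\|R^j+R\varepsilon^j)\prod_iw(\sigma_i)\le R\,w(\sigma).$$

Moreover,

$$U_\sigma-v_\sigma=W+\sum_{i=1}^jT_j[v_{\sigma_1},\dots,v_{\sigma_{i-1}},\,U_{\sigma_i}-v_{\sigma_i},\,U_{\sigma_{i+1}},\dots,U_{\sigma_j}].$$

Lemma 2.1, Lemma 2.2(c) and (2.9) give

$$\|U_\sigma-v_\sigma\|_*\le\zeta_d\Big(\varepsilon^j+\|T_j\|R^{j-1}\sum_i|\sigma_i|\Big)\prod_iw(\sigma_i)\le|\sigma|\,\zeta_d\,w(\sigma).$$

This proves (2.10).

We next sum over trees. Put $\zeta=\max_{d\le J}d\,\zeta_dz^{-d}$. Since $dz^{-d/2}\le C$ and $d^{s/2}z^{-d/2}\le(Cs)^{s/2}$,

$$\zeta\le C\big\{K/\sqrt m+L^{s-1}(Ck\sqrt s\,r/\varepsilon)^s\big\}.\tag{2.11}$$

By (2.10) and Lemma 2.2(b), the sum of $\|V_\tau-v_\tau\|_*$ over trees other than paths, with $|\tau|\le J$, is at most $C\varepsilon\zeta$.

Now let $\tau$ be the path with $d$ vertices. Denote its values, starting from the leaf, by $U_1,\dots,U_d$. Then $U_{i+1}=T_1U_i+W_i$, and $\|W_i\|_*\le\varepsilon\zeta_dw_1^{i-1}$ by (2.9) and (2.10). Consequently,

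$$\|V_\tau-T_1^{d-1}U_1\|_*\le(d-1)\varepsilon\zeta_dw_1^{d-2}\le2\varepsilon d\,\zeta_d\,w(\tau).$$

These errors also sum to at most $C\varepsilon\zeta$. We have $v_\tau=T_1^{d-1}T_0$. All paths have the same leaf value $U_1=-\Psi_M(b)$, and

$$U_1-T_0=-Z-\eta(b-\beta_0).$$

Finally, $\sum_{|\tau|>J}|v_\tau|\le60rz^{-J}/\lambda$ by Lemma 2.2. As $\beta_0=b+\sum_\tau v_\tau$, we conclude that

$$\big\|\hat\beta-\beta_0+S\{Z+\eta(b-\beta_0)\}\big\|_*\le C(\varepsilon\zeta+rz^{-J}),\qquad S=\sum_{d=1}^JT_1^{d-1}.$$

Here $S=(I-T_1^J)(I-T_1)^{-1}$ and $\|T_1\|\le w_1\le1/z$. Together with $\|G^{-1}\|\le1/\lambda$ and Lemma 2.2(a), this gives

$$\|S\|\le2/\lambda,\qquad \|S-G^{-1}\|\le2z^{-J}/\lambda+2\varepsilon/\lambda^2.$$

Since $\|Z\|_*\le K/\sqrt m\le r$ and $|\eta(b-\beta_0)|\le L^{s-1}r^s$, the bound (2.6) follows from (2.11). ∎

**THEOREM 2.2.** *Assume* (A1)–(A3).

(i) *For each $\alpha>0$ there are an estimator $\hat\beta$ and a constant $C=C(\alpha,s,\lambda,K,L)$ such that, for all $n$, $p$ and unit vectors $a$,*

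$$\mathrm P\big(|a'(\hat\beta-\beta_0)|>C\{n^{-1/2}+(p/n)^{s/2}\}\big)\le\alpha.$$

(ii) *Suppose also that* (A4) *holds and $p=o(n^{1-1/s})$. With the tuning constants given in the proof, the estimator* (2.4) *satisfies*

$$\sqrt n\,a'(\hat\beta-\beta_0)=-\frac1{\sqrt n}\sum_{i=1}^na'G^{-1}\psi(y_i,\beta_0)+o_p(1)\tag{2.12}$$

*and* (1.2), *for every nonrandom sequence of unit vectors $a$.*

*Proof.* We begin with the standard bound for the pilot. On $\Omega$ we have $\mathrm E|\psi(y,\beta)|^2\le2K^2p$. Since $\Pi$ does not increase distances, (A3) gives

$$\mathrm E|b_i-\beta_0|^2\le\Big(1-\frac2i\Big)\mathrm E|b_{i-1}-\beta_0|^2+\frac{2K^2p}{\lambda^2i^2}.$$

The first term on the right is nonpositive for $i=1$. Induction yields

$$\mathrm E|b-\beta_0|^2\le2K^2p/(\lambda^2m).\tag{2.13}$$

Put $\delta=\sqrt{p/n}$ and choose

$$m=\lceil\varepsilon n\rceil,\qquad r=K\delta/\varepsilon.\tag{2.14}$$

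Then $r\ge K\sqrt{p/m}$, and the event $\mathcal E=\{|b-\beta_0|\le r\}$ has probability at least $1-2\varepsilon/\lambda^2$. For $\delta<1$, take $J=\lceil s\log(1/\delta)/\log z\rceil$. The last condition in (2.5) takes the form

$$C\varepsilon^{1-2s}\delta^{s-1}J^{s/2}\le1.\tag{2.15}$$

When (2.5) holds, Theorem 2.1 gives, conditionally on the pilot sample and on $\mathcal E$,

$$\|\hat\beta-\beta_0+G^{-1}Z\|_*\le C\big(\sqrt{\varepsilon/n}+\varepsilon^{-2s}\delta^s\big),\qquad \|G^{-1}Z\|_*\le C/\sqrt n.\tag{2.16}$$

For (i), fix $\varepsilon\le\lambda^2/400$ with $2\varepsilon/\lambda^2\le\alpha/2$. Since $n\ge\delta^{-2}$ and $J=O(\log n)$, all of (2.5) holds when $\delta$ is below some constant $\delta_0>0$. In that case apply Chebyshev's inequality to (2.16). If $\delta\ge\delta_0$, use $b_0$ as the estimator. Its error is at most $K/\lambda$ by (A3).

For (ii), we have $\sqrt n\,\delta^s\to0$. Take

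$$\varepsilon=\max\{(\sqrt n\,\delta^s)^{1/(4s)},\ 1/\log n\}.$$

Then $\varepsilon\to0$, both $1/\varepsilon$ and $J$ are $O(\log n)$, and $\delta=o(n^{-1/(2s)})$. So (2.5) holds for large $n$, $r\to0$, and $\mathrm P(\mathcal E)\to1$. The first bound in (2.16) is $o(n^{-1/2})$.

The vector $Z-\Psi_M(\beta_0)$ is a centered average of the differences $\psi(y_i,b)-\psi(y_i,\beta_0)$. By (A4), its norm $\|\cdot\|_*$ is $o(n^{-1/2})$ uniformly on $\mathcal E$. Also,

$$\Big\|\Psi_M(\beta_0)-\frac1n\sum_{i=1}^n\psi(y_i,\beta_0)\Big\|_*^2\le K^2\Big(\frac1{n-2m}-\frac1n\Big)=o(1/n).$$

This proves (2.12). Since $1/2\le|(G^{-1})'a|\le1/\lambda$, condition (A4) and Lindeberg's theorem give (1.2). ∎

The explicit dependence on $s$ in Theorem 2.1 allows the order of the expansion to increase with $n$. Consider the following condition of Gevrey type.

(A1′) There are constants $L_0\ge1$ and $\gamma\ge0$ such that, for every integer $k\ge1$, (A1) holds with $s=k+1$ and $L=L_0k^\gamma$.

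**THEOREM 2.3.** *Assume* (A1′), (A2) *with $L=L_0$,* (A3) *and* (A4). *If*

$$p(\log n)^{2\gamma+3}=o(n),$$

*then the estimator* (2.4), *with the tuning constants given in the proof, satisfies* (2.12) *and* (1.2) *for every nonrandom sequence of unit vectors $a$.*

*Proof.* Put $\Gamma=\delta(\log n)^{\gamma+3/2}$, which tends to zero. Take

$$k=\lceil\log n\rceil,\qquad J=\lceil\log n/\log z\rceil,\qquad \varepsilon=\max\{\Gamma^{1/4},1/\log n\},$$

and define $m$ and $r$ by (2.14). With $s=k+1$ and $L=L_0k^\gamma$, both $2Lh_J$ and $CLk\sqrt s\,r/\varepsilon$ are $O(\Gamma/\varepsilon^2)=o(1)$. Their $s$th powers are therefore eventually less than $1/n$, and $1/n\le r$. Hence (2.5) holds, and the right side of (2.6) is $O(\sqrt{\varepsilon/n}+1/n)$. Again $r\to0$ and $\mathrm P(\mathcal E)\to1$. The last paragraph of the preceding proof now applies. ∎

Tests and confidence regions can be obtained without estimating $G$ or $Q$, by the familiar method of independent groups. Let $H$ be a nonrandom $p\times q$ matrix with orthonormal columns, where $q$ is fixed. Divide the sample into a fixed number $N>q$ of groups of size $\lfloor n/N\rfloor$, and compute $H'\hat\beta$ in each group. Let $\bar\xi$ and $\hat\Sigma$ be the mean and the sample covariance matrix of these $N$ vectors.

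**THEOREM 2.4.** *Under the conditions of Theorem* 2.2(ii) *or of Theorem* 2.3, *if $H'\beta_0=\xi_0$, then*

$$\frac{N(N-q)}{q(N-1)}(\bar\xi-\xi_0)'\hat\Sigma^{-1}(\bar\xi-\xi_0)\xrightarrow{\mathscr D}F_{q,N-q}.$$

*Proof.* The eigenvalues of $H'G^{-1}Q(G^{-1})'H$ are bounded away from zero and infinity. Every subsequence therefore has a further subsequence along which this matrix tends to a positive definite limit. Along it, (2.12) and the Cramér–Wold device show that the $N$ centered and scaled vectors converge to independent normal vectors with that covariance. The statistic is scale invariant and almost surely continuous at the limit. Its limit law is thus that of the normalized Hotelling statistic, which is $F_{q,N-q}$ for every nonsingular covariance. ∎

## 3. COMMENTS ON THE GROWTH CONDITIONS

We now show that neither part of Theorem 2.2 can be improved, and that a power of $\log n$ is needed in Theorem 2.3 when $\gamma>0$. In this section $\lambda=1/2$, $K=L=L_0=1$, and $\Omega$ is the ball of radius $1/3$ about the origin. Let $e_1$ be the first coordinate vector and $\theta=e_1'\beta_0$.

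By a *convex model* we mean a known, strongly convex, infinitely differentiable loss, together with a finite family $\mathcal P_n$ of normal laws for $y$, such that (A2)–(A4) hold uniformly and $G=Q=I$. The sandwich variance in such a model is 1.

**THEOREM 3.1.** *Let $p\le n$ and $s>1$.*

(i) *There are a constant $c=c(s)>0$ and a convex model satisfying* (A1) *such that, for every estimator $\tilde\theta$,*

$$\max_{\mathrm P\in\mathcal P_n}\mathrm P\big(|\tilde\theta-\theta|\ge c\{n^{-1/2}+(p/n)^{s/2}\}\big)\ge1/4.$$

(ii) *If $p$ is not $o(n^{1-1/s})$, there are convex models satisfying* (A1) *in which no estimator has $\sqrt n(\tilde\theta-\theta)\xrightarrow{\mathscr D}N(0,1)$ along every sequence $\mathrm P_n\in\mathcal P_n$.*

(iii) *If $\gamma>0$ and $p(\log n)^{2\gamma}/n\to\infty$, there are convex models satisfying* (A1′), *and numbers $A_n=n^{-o(1)}$, such that for all large $n$ and every estimator,*

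$$\max_{\mathrm P\in\mathcal P_n}\mathrm P(|\tilde\theta-\theta|\ge A_n)\ge1/4.$$

*Proof.* First take the loss $|y-\beta|^2/2$ and the two laws $N(\pm e_1/(4\sqrt n),I)$. Any test between them has an error probability of at least $\Phi(-1/4)>1/4$, where $\Phi$ is the standard normal distribution function. This gives the bound $n^{-1/2}/4$, and settles (i) when $p\le3$.

Let $p\ge4$, $\delta=\sqrt{p/n}$ and $t=\delta/16$. By comparison of volumes, the hyperplane orthogonal to $e_1$ contains $N\ge2^{p-1}$ points $\mu_l$ with $|\mu_l|\le\delta/4$ and mutual distances at least $2t$. Let $\mathrm P_l=N(\mu_l,I)$. Let $\Lambda_l$ be the likelihood ratio of $n$ observations from $\mathrm P_l$ to $n$ observations from $\mathrm P_0=N(0,I)$. Then

$$\mathrm E_0\Lambda_l^2=e^{n|\mu_l|^2}\le e^{p/16}.$$

The average of $\mathrm E_0(N^{-1}\sum\kappa_l\Lambda_l)^2$ over all choices of signs $\kappa_l=\pm1$ is at most $e^{p/16}/N$. We can therefore fix signs for which

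$$\mathrm E_0\Big|\frac1N\sum_l\kappa_l\Lambda_l\Big|\le\nu_p:=(2^{1-p}e^{p/16})^{1/2}\le\frac12.\tag{3.1}$$

Fix a smooth function $\phi$ equal to 1 on $(-\infty,1/4]$ and to 0 on $[1/2,\infty)$. Put $\chi(u)=(e_1'u)\phi(|u|^2)$. Each derivative of $\chi$ has operator norm bounded independently of $p$. For $A>0$, define

$$f(\beta)=At\sum_l\kappa_l\,\chi\Big(\frac{\beta-\mu_l}t\Big),\qquad \rho(y,\beta)=\tfrac12|y-\beta|^2-f(\beta).$$

The terms of $f$ have disjoint supports. Hence there is an absolute constant $0<c_0\le1/4$ such that, for $A\le c_0t$, the Hessian of $\rho$ lies between $I/2$ and $3I/2$.

Under $\mathrm P_l$ we have $\Psi(\beta)=\beta-\mu_l-\nabla f(\beta)$, and $\nabla f=A\kappa_le_1$ within distance $t/2$ of $\mu_l$. Thus

$$\beta_0=\mu_l+A\kappa_le_1\in\Omega,\qquad \theta=A\kappa_l.$$

Conditions (A2)–(A4) follow from the Hessian bounds and from $\psi-\Psi=\mu_l-y$. Furthermore, $\Psi(\beta_0+u)=u+\eta(u)$, where $\eta(u)=0$ for $|u|\le t/4$ and $|\eta|\le C_0A$ everywhere, with $C_0$ absolute. Therefore (A1) holds for a given pair $(s,L)$, with $G=I$ and $G_j=0$, whenever

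$$C_0A\le L^{s-1}(t/4)^s.\tag{3.2}$$

Given $\tilde\theta$, let $\tilde\kappa$ be its sign, taken as 1 at zero. By (3.1), $N^{-1}\sum\kappa_l\mathrm E_l\tilde\kappa\le\nu_p$. So for some $l$ the sign is wrong with probability at least $(1-\nu_p)/2$. For that $l$,

$$\mathrm P_l\{\kappa_l(\theta-\tilde\theta)\ge A\}\ge(1-\nu_p)/2\ge1/4.\tag{3.3}$$

For (i) and (ii), take $A=c_1t^s$, where $c_1=c_1(s)$ is so small that $A\le c_0t$ and (3.2) holds with $L=1$. Part (i) follows by using whichever of our two models gives the larger bound.

In (ii) there is a subsequence along which $p\to\infty$ and $\sqrt nA\ge c_2>0$. Along it the probability in (3.3) is at least $1/2-o(1)$. A standard normal limit would make it at most $1-\Phi(c_2)+o(1)$, a contradiction.

For (iii), note that

$$\inf_{k>0}(k^\gamma t/4)^k=\exp\{-(\gamma/e)(4/t)^{1/\gamma}\}.$$

Take $A=c_3t\exp\{-(\gamma/e)(4/t)^{1/\gamma}\}$ with $c_3>0$ small. Then $A\le c_0t$, and (3.2) holds with $s=k+1$ and $L=k^\gamma$ for all $k$. The growth condition gives $t^{-1/\gamma}=o(\log n)$, so $A=n^{-o(1)}$. Now apply (3.3). ∎

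*Remark.* In (i) and (ii), the derivatives of $\nabla f$ of order $j$ are $O(t^{s-j})$. Thus $\nabla f$ is bounded in the Hölder norm of order $s$ on all of $R^p$, and requiring this smoothness everywhere would not move the threshold. The lower bounds concern the class of models, and a particular loss may permit more. For $\gamma>0$, the best exponent of $\log n$ under (A1′) lies between $2\gamma$ and $2\gamma+3$. We have not determined it.

## 4. SOME EXAMPLES

In this section $\psi$ is understood to be rescaled as in the remark after (A1). All bounds are uniform in $n$ and $p$.

4.1. *Quantile and robust linear regression.*

Let $y=(Y,x)$ and $\rho(y,\beta)=\varrho(Y-x'\beta)$, where $\varrho$ is a fixed difference of two convex Lipschitz functions. Its right derivative $\varphi$ has bounded variation, and $\psi=-x\varphi(Y-x'\beta)$. This includes the quantile loss and the losses of Huber and Hampel.

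Let $F(\cdot\mid x)$ be the conditional distribution function of $Y$. It may depend on $x$ in any way, and the linear model need not be correct. The target $\beta_0$ is a zero of $\Psi$. Suppose that $F(\cdot\mid x)$ has bounded continuous derivatives of orders $1,\dots,s$, uniformly in $x$, for an integer $s\ge2$. Suppose also that $\sup_{|a|=1}\mathrm E|a'x|^{s+1}$ is bounded. Then

$$\Psi(\beta)=\mathrm E\{x\,\mu(x'\beta\mid x)\},\qquad \mu(t\mid x)=-\varphi(\infty)+\int F(t+v\mid x)\,d\varphi(v).$$

Taylor's formula and Hölder's inequality give the expansion in (A1), with $\|G_j\|\le M_j$ and $|\eta(u)|\le M_s|u|^s$, where

$$M_j=\frac1{j!}\sup_{t,x}|\mu^{(j)}(t\mid x)|\ \sup_{|a|=1}\mathrm E|a'x|^{j+1}.\tag{4.1}$$

Assume that the eigenvalues of

$$G=\mathrm E\{\mu^{(1)}(x'\beta_0\mid x)xx'\},\qquad Q=\mathrm E\{\varphi^2(Y-x'\beta_0)xx'\}$$

are bounded below by a positive constant. Then (A1) holds. Since $\varphi$ is bounded, (A2) and the upper bounds in (A3) hold on all of $R^p$. Since $\varphi$ has bounded variation and the conditional density is bounded,

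$$\mathrm E\{|\varphi(Y-t)-\varphi(Y-t^*)|^2\mid x\}\le C|t-t^*|.\tag{4.2}$$

The variance in (A4) is therefore $O(|u|)$, and the third moments give the uniform integrability.

If $\varrho$ is convex and $\beta_0$ lies in a known ball of bounded radius, (A3) follows from the remark after it. If $\varrho$ is not convex, a known ball of sufficiently small fixed radius will do. In either case, *the corrected estimator satisfies* (1.2) *for all contrasts when* $p=o(n^{1-1/s})$. For instance, a conditional density which is bounded together with three derivatives, and five directional moments of $x$, allow $p=o(n^{3/4})$.

4.2. *Analytic error distributions.*

In the setting of 4.1, suppose that for all $j\ge1$ and unit $a$,

$$|F^{(j)}(t\mid x)|\le C^jj!,\qquad \mathrm E|a'x|^j\le(Cj)^{j/2}.$$

The second condition says that $x$ is sub-Gaussian. Its law is unknown and its coordinates may be dependent. The first holds, for example, if $Y=g(x)+\sigma(x)e$, where $g$ is arbitrary, $\sigma$ is bounded away from zero, and $e$ is independent of $x$ with a normal, logistic, Cauchy or Student law. Indeed, each of these densities is bounded and analytic in a strip about the real axis.

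By (4.1), there is a constant $L_0$ such that $M_j\le(L_0\sqrt k)^{j-1}$ for $2\le j\le k+1$. So (A1′) holds with $\gamma=1/2$. The normal limit (1.2) and the test of Theorem 2.4 are then valid whenever

$$p\log^4n=o(n).$$

4.3. *Nonlinear regression.*

Let $\rho(y,\beta)=\varrho(Y-g(x,\beta))$, with $\varrho$, $F$ and $s$ as in 4.1. Suppose that $g(x,\cdot)$ has $s+1$ continuous derivatives. Suppose also that its mixed directional derivatives of orders $1,\dots,s+1$ have bounded moments of order $s+1$, uniformly over unit directions and over $\beta$ in a ball of fixed radius about $\beta_0$. Here

$$a'\Psi(\beta)=\mathrm E\{\mu(g(x,\beta)\mid x)\,a'\nabla_\beta g(x,\beta)\}.$$

A directional derivative of the integrand of order at most $s$ is a finite sum of terms, each a bounded factor times a product of at most $s+1$ derivatives of $g$. Hölder's inequality and Taylor's formula with integral remainder give the expansion in (A1). Boundedness of $\varphi$ gives (A2). The moment bounds and (4.2) give the continuity and uniform integrability in (A4).

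Thus Theorem 2.2 applies if the eigenvalues of $G$ and $Q$ are bounded below by a positive constant and $\beta_0$ is known to within a sufficiently small fixed distance. The criterion of Bai and Wu (1997, Section 4.6) for errors-in-variables regression with a scalar response has this form, with $x$ the calibrated regressor. Under the same conditions, the conclusion holds for the zero of its expected score.
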